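# Sharp Minimax Rates for Partially-Observed Vector AutoRegressions under Markov Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaps in a multivariate time series are rarely independent over time. Dalle and De Castro modeled them by Markov chains and bounded the error of estimating a sparse Vector AutoRegression from such data. Their upper and lower bounds depend differently on the sampling process, and they conjectured that only the sampling ratio matters.

We determine the minimax rate up to constants, for a fixed stability margin. The conjecture holds unless a component is seldom recorded twice in a row. In that case a second term appears, whose form depends on the innovations. If their covariance is arbitrary, the transition matrix can become unidentifiable. If it is diagonal, the matrix can still be estimated, at an optimal rate that slows from $T^{-1/2}$ to $T^{-1/6}$. Long gaps only change the sample size at which estimation becomes possible.

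The rates are attained by convex programs. Even for independent sampling, our upper bound gains a factor equal to the sparsity level on some matrices, and our lower bound supplies the missing logarithm.

## 1 Introduction

A Vector AutoRegressive (VAR) process describes how each component of a system acts on the others one step later. Learning these interactions from incomplete records requires seeing pairs of values at nearby times. Two sampling schemes can collect the same amount of data and yet reveal very different pairs. This leads to our question: *which features of the sampling process determine the estimation error?*

### 1.1 Context of the Study

We work in the model of Dalle and De Castro (2021). A VAR process in $\mathbb R^D$ runs for $T$ steps, and its transition matrix $\theta$ has at most $s$ nonzero entries per row. A two-state Markov chain decides when each component is recorded, and the records carry noise of variance $\omega^2$. Let $p$ be the probability that a component is recorded, and $q$ the probability that a recorded component is recorded again at the next step.

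For the $\ell_\infty$ operator norm, their main theorems give upper and lower bounds of respective orders

$$
\frac{\gamma_u(\theta)\,s\sqrt{\log D}}{\sqrt{Tp\min\{p,q\}}}
\qquad\text{and}\qquad
\frac{\gamma_\ell\, s}{\sqrt{Tp\max\{q,2p-q\}}}. \tag{1}
$$

Here $\gamma_\ell$ and $\gamma_u(\theta)$ are noise-to-signal factors, and $\gamma_u(\theta)$ can itself be of order $s$. They conjecture that the true order is $1/p$, whatever the value of $q$. Their hypotheses keep the transition probabilities away from $0$ and $1$, which also bounds $p$ and $q$ from below. We lift this restriction, since the conjecture concerns constants that are uniform in the sampling parameters.

Let $\sigma^2$ be the scale of the innovations, let $\gamma=1+\omega^2/\sigma^2$, and put

$$
\psi=\gamma\sqrt{\frac{\log D}{Tp^2}},\qquad
\bar\psi=\gamma\sqrt{\frac{\log (eD/s)}{Tp^2}},\qquad
\psi_{\rm d}=\gamma\sqrt{\frac{\log D}{Tpq}}. \tag{2}
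$$

For this summary, suppose that $3\le s\le\sqrt D$, that $p\le 1/3$ and that $s\psi$ is small. Let $g$ be the absolute spectral gap of the sampling chain. If $Tp^2g$ is below a small multiple of $\log D$, no estimator is accurate. If it is above a large multiple, the minimax error has the following order.

| Innovation covariance | Minimax error |
|---|---|
| Unknown and well-conditioned | $s\psi+\sqrt s\,\psi_{\rm d}$ |
| Also diagonal, or known to equal $\sigma^2I$ | $s\psi+\min\{\psi_{\rm d},\psi^{1/3}\}$ |

### 1.2 Example of Application

Dalle and De Castro were motivated by railway networks, where congestion on a track is measured only when a train crosses it. Both extremes of Markov sampling are plausible there. A minimum headway between trains makes two consecutive measurements unlikely, so that $q$ is close to $0$. Long service interruptions make $g$ small. Our results show that the first effect changes the rate, while the second only delays its onset.

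### 1.3 Related Works

Han, Lu and Liu (2015) applied the Dantzig selector of Candès and Tao (2007) to the Yule-Walker equation. Rao et al. (2017a, 2017b) studied upper and lower bounds for subsampled processes. The closest work is Dalle and De Castro (2021), from which we take the model, the general form of the estimator, and the idea of computing divergences conditionally on the sampling pattern.

For independent sampling, Jalali and Willett (2018) analyze a corrected Lasso in the spirit of Loh and Wainwright (2012). Ruwanpathirana, Tyagi and Wang (2026) treat general convex constraints. These two papers allow weaker stability and tail assumptions than ours. Their Frobenius bounds scale as $p^{-2}$ and do not cover dependent sampling.

Several of our tools are borrowed. Normalizing covariances by pair counts is classical, and Cai and Zhang (2016) analyze it for independent data. The cone argument comes from Bickel, Ritov and Tsybakov (2009), and Basu and Michailidis (2015) use it for VAR models. Belloni, Rosenbaum and Tsybakov (2017) obtain errors-in-variables bounds governed by the $\ell_2$ norm of the parameter instead of its $\ell_1$ norm. The norm in our first constraint appears in Chatterjee, Chen and Banerjee (2014).

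For mixed-frequency data, Chen and Zadrozny (1998) replace unobserved covariances by Yule-Walker equations at higher lags, and Anderson et al. (2016) prove generic identifiability. We also use higher lags. A minimax bound must cover the non-generic parameters too, and these produce the second term of our rates.

### 1.4 Outline of the Paper

Section 2 presents the model and two estimators. Section 3 states and discusses the bounds, and Section 4 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B. Appendix C states the standard results we use.

## 2 The Partially-Observed VAR Process and its Sparse Estimators

### 2.1 Model Definition

**The underlying state** is the stationary solution of

$$
X_t=\theta X_{t-1}+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma)\ \text{i.i.d.}
$$

Fix $\vartheta\in(0,1)$ and $\kappa\ge2$, and let $1\le s\le D$ with $D\ge2$. The set $\Theta_s$ contains the matrices with $\|\theta\|_2\le\vartheta$ and at most $s$ nonzero entries per row. The set $\mathcal S_{\rm all}$ contains the covariances with $\sigma^2I\preceq\Sigma\preceq\kappa\sigma^2I$, and $\mathcal S_{\rm diag}$ contains its diagonal members. The autocovariances $\Gamma_h=\operatorname{Cov}[X_{t+h},X_t]$ satisfy

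$$
\Gamma_h=\theta^h\Gamma_0,\qquad \Gamma_0=\theta\Gamma_0\theta'+\Sigma. \tag{3}
$$

**The observations** are $\pi_t\in\{0,1\}^D$ and $Y_t=\operatorname{diag}(\pi_t)X_t+\eta_t$ for $1\le t\le T$, with $\eta_t\sim\mathcal N(0,\omega^2I)$ i.i.d. The processes $\varepsilon,\eta,\pi$ are independent. The components of $\pi$ are independent stationary Markov chains, which move from $0$ to $1$ with probability $a$ and from $1$ to $0$ with probability $b$. We allow all $a,b\in(0,1]$ with $a+b<2$, and write

$$
p=\frac a{a+b},\qquad q=1-b,\qquad \rho=1-a-b,\qquad g=1-|\rho|.
$$

Diagonalizing the chain gives

$$
S_h(i,j):=\mathbb E[\pi_{t+h,i}\pi_{t,j}]=p^2+\mathbf 1_{\{i=j\}}\,p(1-p)\rho^h. \tag{4}
$$

In particular, $S_1(i,i)=pq$ and $q-p=(1-p)\rho$.

**Notations.** For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest $\ell_1$ norms of a row and of a column, and $\|\cdot\|_{\max}$ is the largest absolute entry. We write $\theta_i=\theta'e_i$ for row $i$, seen as a column vector. For a vector $x$, we let $|x|_s$ be the Euclidean norm of its $s$ largest entries in absolute value. When a row index $i$ is fixed, $x^\circ$ is $x$ with entry $i$ set to zero.

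### 2.2 Sparse Estimators for the Transition Matrix

**The covariance estimator** divides by the number of pairs actually seen:

$$
n_h(i,j)=\sum_{t=1}^{T-h}\pi_{t+h,i}\pi_{t,j},\qquad
(\widehat\Gamma_h)_{ij}=\frac{\sum_{t=1}^{T-h}\pi_{t+h,i}\pi_{t,j}Y_{t+h,i}Y_{t,j}}{\max\{1,n_h(i,j)\}}-\omega^2\mathbf 1_{\{h=0,\,i=j\}}.
$$

Fix $\delta\in(0,1/4]$. Let $m=\log(D/\delta)$ and $v=\kappa\sigma^2/(1-\vartheta)^2+\omega^2$. With $C_0$ a large universal constant, define the tolerances

$$
\lambda=C_0v\sqrt{\frac m{Tp^2}},\qquad
\lambda_s=C_0v\sqrt{\frac{s\log(eD/s)+m}{Tp^2}},\qquad
\lambda_{\rm d}=C_0v\sqrt{\frac m{Tpq}}.
$$

If $Tpq<C_0m$, we set $\lambda_{\rm d}=\infty$ instead. Note that $\lambda\le\lambda_s\le\sqrt{2s}\,\lambda$. The estimators use $s,p,q,\omega$ and the bound $v$, but not $\Sigma$.

**The first transition estimator** $\widehat\theta$ gives a separate tolerance to the one equation that involves $(\Gamma_1)_{ii}$. Its row $i$ minimizes $\|\beta\|_1$ subject to

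$$
\|\beta\|_1\le\sqrt s,\qquad
\big|(\widehat\Gamma_0\beta-\widehat\Gamma_1'e_i)^\circ\big|_s\le2\lambda_s,\qquad
\big|(\widehat\Gamma_0\beta-\widehat\Gamma_1'e_i)_i\big|\le\lambda+\lambda_{\rm d}. \tag{5}
$$

Throughout, an infeasible program returns $0$.

**The second transition estimator** $\widetilde\theta$ is designed for diagonal $\Sigma$. The antisymmetric matrix $K=\Gamma_1'-\Gamma_1$ does not involve the diagonal of $\Gamma_1$. By (3),

$$
K\theta'=\Gamma_2'-\Gamma_0+\Sigma,\qquad \theta\Gamma_0\theta'=\theta K+\Gamma_2. \tag{6}
$$

The off-diagonal part of the first identity is free of $\Sigma$. We therefore set $\widehat K=\widehat\Gamma_1'-\widehat\Gamma_1$ and

$$
R(\beta)=\big(\widehat K\beta-(\widehat\Gamma_2'-\widehat\Gamma_0)e_i\big)^\circ .
$$

Given a pilot matrix $B$ and a radius $\nu\ge1$, let $\mathcal A(B,\nu)$ be the matrix whose row $i$ minimizes $\|\beta\|_1$ subject to (5) and

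$$
\|\beta-B_i\|_1\le\nu,\quad
\|\widehat\Gamma_2'\beta-\widehat\Gamma_3'e_i\|_\infty\le2\lambda,\quad
\|R(\beta)\|_\infty\le4\lambda,\quad
\|BR(\beta)\|_\infty\le12\nu\lambda. \tag{7}
$$

Let $J=\lceil\log_2\sqrt s\rceil$ and $B^{(0)}=0$. We compute $B^{(k+1)}=\mathcal A(B^{(k)},2^{J-k})$ for $k=0,\dots,J$ and return $\widetilde\theta=B^{(J+1)}$. All these programs are convex and use the same data.

## 3 Lower and Upper Bounds on the Estimation Error

The letters $c,C$ denote positive constants whose values may change between occurrences. They are universal in Theorem 1, Lemmas 1 to 3 and Appendix C. Elsewhere they may depend on $\vartheta$ and $\kappa$, and on nothing else.

### 3.1 Main Theorems

**Theorem 1 (Error upper bound, arbitrary innovations).** *Let $\theta\in\Theta_s$ and $\Sigma\in\mathcal S_{\rm all}$, and suppose that $Tp^2g\ge Cm$. With probability at least $1-\delta$,*

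$$
\|\widehat\theta-\theta\|_\infty\le \frac{Cv}{\lambda_{\min}(\Gamma_0)}\left(\frac{s\sqrt{\log(eD/s)}}{p\sqrt T}+\sqrt{\frac{s\,m}{Tp\min\{p,q\}}}\right).
$$

*Moreover, $\|\widehat\theta-\theta\|_\infty\le2\sqrt s$ always holds.*

*Proof.* Given the sampling pattern, the covariance errors are centered Gaussian quadratic forms. Each row has only one inaccurate equation, so its cost is multiplied by $\sqrt s$ instead of $s$. See Appendices A.2 to A.4. ∎

**Theorem 2 (Error upper bound, diagonal innovations).** *Let $\theta\in\Theta_s$ and $\Sigma\in\mathcal S_{\rm diag}$. Suppose that $a+b\le3/2$, that $Tp^2g\ge Cm$ and that $Tp^2\ge C\gamma^2s^2m$. With probability at least $1-\delta$,*

$$
\|\widetilde\theta-\theta\|_\infty\le C\left(\gamma s\sqrt{\frac m{Tp^2}}+\min\left\{\Big(\frac{\gamma^2m}{Tpq}\Big)^{1/2},\Big(\frac{\gamma^2m}{Tp^2}\Big)^{1/6}\right\}\right).
$$

The condition $a+b\le3/2$ excludes nearly periodic sampling. It is automatic when $p\le1/3$.

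*Proof.* The identities (6) force a large row error to be carried by the diagonal coefficient, and this error then satisfies a cubic inequality. See Appendix A.5. ∎

For a class $\mathcal S$ of covariances, define

$$
\mathfrak P_{\mathcal S}(\zeta)=\inf_{\check\theta}\ \sup_{\theta\in\Theta_s,\ \Sigma\in\mathcal S}\mathbb P\big[\|\check\theta-\theta\|_\infty\ge\zeta\big],
\qquad
\mathfrak R(\mathcal S)=\inf\{\zeta:\mathfrak P_{\mathcal S}(\zeta)<1/3\}.
$$

We use the rates (2), with $\psi_{\rm d}=\infty$ when $q=0$.

**Theorem 3 (Error lower bounds).** *Let $D\ge32$ and $T\ge2$.*

1. *We have $\mathfrak R(\{\sigma^2I\})\ge c\min\{\sqrt s,s\bar\psi\}+c\min\{1,\psi_{\rm d},\psi^{1/3}\}$.*
2. *If $s\ge3$, then $\mathfrak R(\mathcal S_{\rm all})\ge c\min\{\sqrt s,\ s\bar\psi+\sqrt s\,\psi_{\rm d}\}$.*
3. *If $p\le1/2$ and $Tp^2g\le(\log D)/72$, then $\mathfrak R(\{\sigma^2I\})\ge\vartheta$.*

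*Proof.* We build families of processes whose autocovariances agree exactly outside a chosen set of entries, and use how rarely these entries are sampled. See Appendix B. ∎

**Corollary 4 (Minimax rates).** *Let $D\ge32$ and $Tp^2g\ge C\log D$. For all $3\le s\le D$,*

$$
\mathfrak R(\mathcal S_{\rm all})\asymp\min\{\sqrt s,\ s\bar\psi+\sqrt s\,\psi_{\rm d}\}.
$$

*If $1\le s\le\sqrt D$, $a+b\le3/2$ and $s\psi\le c$, then*

$$
\mathfrak R(\mathcal S_{\rm diag})\asymp\mathfrak R(\{\sigma^2I\})\asymp s\psi+\min\{\psi_{\rm d},\psi^{1/3}\}.
$$

*The implied constants depend only on $\vartheta$ and $\kappa$.*

*Proof.* Take $\delta=1/4$ in Theorems 1 and 2 and compare with Theorem 3. We have $\lambda_{\min}(\Gamma_0)\ge\sigma^2$ and $s\log(eD/s)\ge\log(eD)$. When $s\le\sqrt D$, we also have $\bar\psi\asymp\psi$. ∎

### 3.2 Influence of the Problem Parameters

**The repetition probability $q$** decides the conjecture. Consider the range where both parts of Corollary 4 apply.

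- With arbitrary innovations, the conjectured order $s\psi$ is correct exactly when $q\gtrsim p/s$. At $q=0$, the matrix $\theta$ is not identifiable.
- With diagonal innovations, it is correct exactly when $q\gtrsim p/s^2$ or $\psi\gtrsim s^{-3/2}$. At $q=0$, the optimal error eventually decays as $T^{-1/6}$.

Thus the conjecture fails for small $q$ even when $\Sigma=\sigma^2I$ is known.

**The spectral gap $g$** does not enter the rates. It appears only in the condition $Tp^2g\gtrsim\log D$, which Theorem 3 shows to be necessary when $p\le1/2$.

**The sparsity $s$** enters the upper bound in (1) a second time, through

$$
\gamma_u(\theta)=(1+\|\theta\|_\infty)\,\|\Gamma_0^{-1}\|_1\,\frac{\|\Sigma\|_2+\omega^2}{(1-\|\theta\|_2)^2}.
$$

Taking $\vartheta=\|\theta\|_2$ and $\kappa\sigma^2=\|\Sigma\|_2$ gives $v/\lambda_{\min}(\Gamma_0)\le\gamma_u(\theta)$. So the bound of Theorem 1 is never larger than the earlier one, up to a universal constant.

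It can be much smaller. Let $H$ be a symmetric orthogonal $s\times s$ matrix with entries $\pm s^{-1/2}$, and let $P$ be the projector $(I+H)/2$, padded with zeros. For $\theta=P/2$, $\Sigma=I$ and $\omega=0$, we get $\Gamma_0^{-1}=I-P/4$ and $\gamma_u(\theta)\asymp s$. The earlier bound then grows as $s^2$ and ours as $s$, even under independent sampling.

### 3.3 Extension to Other Sampling Patterns

In the upper bounds, the Markov property serves only to bound the counts $n_h(i,j)$ from below. Theorems 1 and 2 therefore hold conditionally on any pattern that is independent of $(X,\eta)$. One replaces $Tpq$ by $\min_i n_1(i,i)$, and both $Tp^2$ and $Tp^2g$ by the smallest of the other counts with $h\le3$.

## 4 Conclusion and Perspectives

Markov sampling acts on estimation through three quantities: $Tp^2$ for interactions between components, $Tpq$ for the effect of a component on itself, and $Tp^2g$ for the time needed to see every pair. How much a small $Tpq$ costs depends on whether the innovations may be correlated.

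Some questions remain. We have not optimized the dependence on $\vartheta$ and $\kappa$. For diagonal innovations, we exclude nearly periodic chains, and our bounds can differ by a factor $\sqrt{\log D}$ when $s$ is close to $D$. For a known non-diagonal $\Sigma$, Theorem 1 applies, but we have not determined the optimal rate at small $q$.

## A Proof of the Estimators' Convergence Rates

### A.1 Overview

1. Bound the pair counts from below (Lemma 1).
2. Control the covariance errors given the sampling pattern (Lemma 2).
3. Analyze the constraints (5) and deduce Theorem 1 (Lemma 3).
4. Show that each use of (7) improves the pilot, and deduce Theorem 2 (Lemma 4).

### A.2 Discrete Concentration

Call $(h,i,j)$ *regular* if $0\le h\le2$ and it is not of the form $(1,i,i)$. When $a+b\le3/2$, all triples with $h=3$ are called regular too.

**Lemma 1 (Pair counts).** *Suppose that $Tp^2g\ge Cm$. With probability at least $1-\delta/2$, every regular triple has $n_h(i,j)\ge Tp^2/4$ and, if $\lambda_{\rm d}<\infty$, every $i$ has $n_1(i,i)\ge Tpq/8$.*

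*Proof.* Regular triples have $S_h(i,j)\ge3p^2/4$. By (4), the only case to check is $h=3$, $i=j$ and $-1/2\le\rho<0$. There $(1-p)\rho\ge-p$, so $S_3(i,i)\ge p^2(1-\rho^2)\geq 3p^2/4$.

Consider the window of four consecutive values of components $i$ and $j$ of $\pi$. It is a stationary ergodic Markov chain on its support. After $t\ge3$ steps from any state, it is within $2|\rho|^{t-3}$ of stationarity in total variation, so its mixing time is at most $C/g$.

Our assumption implies $T\ge9$, so each regular count has mean at least $Tp^2/2$. By Lemma 6, it falls below $Tp^2/4$ with probability at most $Ce^{-cTp^2g}$. The same bound applies to the event $\sum_{t<T}\pi_{t,i}<Tp/4$.

Extend chain $i$ beyond time $T$. By the strong Markov property, the indicators that its successive visits to $1$ are followed by another $1$ are i.i.d. Bernoulli$(q)$. By Chernoff's bound, the first $\lceil Tp/4\rceil$ of them sum to less than $Tpq/8$ with probability at most $e^{-Tpq/32}$. A union bound concludes, since $\lambda_{\rm d}<\infty$ means $Tpq\ge C_0m$. ∎

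### A.3 Gaussian Concentration

Let $Z_h=\widehat\Gamma_h-\Gamma_h$ for $h\ne1$, and let $Z_1$ be $\widehat\Gamma_1-\Gamma_1$ with its diagonal set to zero. Then $\widehat K-K=Z_1'-Z_1$. Let $\mathcal Z$ contain $Z_0,Z_1,Z_2$, also $Z_3$ if $a+b\le3/2$, and their transposes.

**Lemma 2 (Covariance errors).** *Suppose that $Tp^2g\ge Cm$ and $Tp^2\ge s\log(eD/s)$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which*

$$
\|PZQ'\|_{\max}\le\lambda,\qquad |u'PZQ'w|\le\lambda_s,\qquad \max_i|(\widehat\Gamma_1-\Gamma_1)_{ii}|\le\lambda_{\rm d},
$$

*for all $Z\in\mathcal Z$, all $P,Q\in\{I,\theta\}$ and all $s$-sparse unit vectors $u,w$.*

*Proof.* Condition on a pattern $\pi$ satisfying Lemma 1, and let $n=Tp^2/4$. The stacked vector $V=(X_t+\eta_t)_{t\le T}$ is Gaussian and independent of $\pi$. The expansion $X_t=\sum_{k\ge0}\theta^k\varepsilon_{t-k}$ gives $\|\operatorname{Cov}[V]\|_2\le v$.

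Fix $u,w$ with Euclidean norms at most $1$. Each entry of $\widehat\Gamma_h$ with a positive count is conditionally unbiased. Hence $u'Z_hw=V'LV-\mathbb E[V'LV\mid\pi]$, where

$$
L_{(t+h,i),(t,j)}=\frac{u_iw_j\,\pi_{t+h,i}\pi_{t,j}}{n_h(i,j)}
$$

for regular $(h,i,j)$, and all other entries vanish. Summing over $t$ first gives

$$
\|L\|_F^2=\sum_{i,j:\ (h,i,j)\text{ regular}}\frac{u_i^2w_j^2}{n_h(i,j)}\le\frac1n.
$$

The matrix $L$ has a single nonzero block diagonal, and each block has Frobenius norm at most $1/n$. So $\|L\|_2\le1/n$. By Lemma 7, with probability at least $1-2e^{-z}$,

$$
|u'Z_hw|\le Cv\big(\sqrt{z/n}+z/n\big). \tag{8}
$$

Since $P$ and $Q$ are deterministic contractions, (8) also holds for $u'PZQ'w$.

For the first claim, take $z=Cm$ and a union bound over pairs of basis vectors. For the second, choose a $1/4$-net of the unit sphere on each support of size $s$. These nets have at most $(9eD/s)^s$ points in total, and the supremum of a bilinear form is at most twice its maximum over them. Take $z=C(s\log(eD/s)+m)$. In both cases $z\le Cn$, so the square root in (8) dominates up to a constant.

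For the third claim, suppose $\lambda_{\rm d}<\infty$. The same argument applies to the entry $(1,i,i)$, with $n=Tpq/8$ and $z=Cm$. ∎

### A.4 Behavior of the Dantzig Selector

Write $[x]=\|x\|_2+\|x\|_1/\sqrt s$. Sort the entries of $x$ by decreasing magnitude and cut them into blocks of size $s$. The Euclidean norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the previous one. So the Euclidean norms of the blocks sum to at most $[x]$. Consequently, for all vectors $x,w$,

$$
|w'x|\le|w|_s\,[x],\qquad\text{and on }\mathcal E,\qquad |x'Z_0x|\le\lambda_s[x]^2. \tag{9}
$$

Fix a row $i$, and let $\mu=\lambda_{\min}(\Gamma_0)$.

**Lemma 3 (Euclidean row error).** *On $\mathcal E$, the row $\theta_i$ satisfies (5). Suppose also that $18\lambda_s\le\mu$, and let $\beta$ satisfy (5) with $\|\beta\|_1\le\|\theta_i\|_1$. Then $x=\beta-\theta_i$ satisfies*

$$
\|x\|_1\le2\sqrt s\|x\|_2,\qquad |(\widehat\Gamma_0x)^\circ|_s\le4\lambda_s, \tag{10}
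$$

$$
\frac\mu2\|x\|_2^2\le12\lambda_s\|x\|_2+|x_i|\,|(\widehat\Gamma_0x)_i|, \tag{11}
$$

$$
\|x\|_2\le(28\lambda_s+4\lambda_{\rm d})/\mu. \tag{12}
$$

*Proof.* We have $\|\theta_i\|_1\le\sqrt s\|\theta_i\|_2\le\sqrt s$ and

$$
\widehat\Gamma_0\theta_i-\widehat\Gamma_1'e_i=Z_0\theta'e_i-Z_1'e_i-(\widehat\Gamma_1-\Gamma_1)_{ii}\,e_i.
$$

Lemma 2 thus gives feasibility. Subtracting the constraints for $\beta$ and $\theta_i$ gives the second part of (10), as well as $|(\widehat\Gamma_0x)_i|\le2\lambda+2\lambda_{\rm d}$.

Let $U$ be the support of $\theta_i$. The inequality $\|\beta\|_1\le\|\theta_i\|_1$ implies $\|x_{U^c}\|_1\le\|x_U\|_1$. This proves the first part of (10), and hence $[x]\le3\|x\|_2$. By (9),

$$
\mu\|x\|_2^2\le x'\widehat\Gamma_0x-x'Z_0x\le12\lambda_s\|x\|_2+|x_i||(\widehat\Gamma_0x)_i|+9\lambda_s\|x\|_2^2.
$$

This yields (11), and then (12). ∎

*Proof of Theorem 1.* The rows of $\theta$ and $\widehat\theta$ have $\ell_1$ norm at most $\sqrt s$, so the error never exceeds $2\sqrt s$. Note that $v\ge\mu$. If $Tp^2<s\log(eD/s)$, or $18\lambda_s>\mu$, or $\lambda_{\rm d}=\infty$, then the claimed bound exceeds $2\sqrt s$ for $C$ large enough. Otherwise, on $\mathcal E$, Lemma 3 bounds the $\ell_1$ error of every row by $2\sqrt s(28\lambda_s+4\lambda_{\rm d})/\mu$. Substituting the tolerances finishes the proof. ∎

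### A.5 Recovering the Missing Diagonal

Here $\Sigma\in\mathcal S_{\rm diag}$ and $a+b\le3/2$. After rescaling the data we may assume $\sigma=1$, so that $I\preceq\Sigma\preceq\Gamma_0\preceq CI$ and $v\asymp\gamma$.

**Lemma 4 (One refinement step).** *Suppose that $s\lambda\le1/26$. On $\mathcal E$, for all $\nu\ge1$ and all $B$ with $\|B-\theta\|_\infty\le\nu$,*

$$
\|\mathcal A(B,\nu)-\theta\|_\infty\le C\big(s\nu\lambda+\min\{\lambda_{\rm d},(\nu\lambda)^{1/3}\}\big).
$$

The statement is deterministic on $\mathcal E$, so $B$ may depend on the data.

*Proof.* Fix a row $i$. Since $18\lambda_s\le18\sqrt2\,s\lambda\le1\le\mu$, Lemma 3 is available.

*Step 1: the true row is feasible.* The first constraint of (7) holds by assumption. The second holds because $\widehat\Gamma_2'\theta_i-\widehat\Gamma_3'e_i=(Z_2'\theta'-Z_3')e_i$.

Since $(\Sigma e_i)^\circ=0$, identity (6) gives $R(\theta_i)=w^\circ$, where

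$$
w=(Z_1'-Z_1)\theta'e_i-(Z_2'-Z_0)e_i.
$$

On $\mathcal E$, both $\|w\|_\infty$ and $\|\theta w\|_\infty$ are at most $4\lambda$. Hence $\|\theta w^\circ\|_\infty\le8\lambda$, and $\|Bw^\circ\|_\infty\le8\lambda+4\nu\lambda\le12\nu\lambda$. So $\theta_i$ satisfies (7).

Let $\beta$ be the minimizer, and put

$$
x=\beta-\theta_i,\qquad N=\|x\|_1,\qquad \ell=\nu\lambda.
$$

Then (10) to (12) hold. Subtracting the constraints (7) for $\beta$ and $\theta_i$ gives

$$
N\le2\nu,\quad \|\widehat\Gamma_2'x\|_\infty\le4\lambda,\quad \|(\widehat Kx)^\circ\|_\infty\le8\lambda,\quad \|\theta(\widehat Kx)^\circ\|_\infty\le32\ell. \tag{13}
$$

For the last bound, we wrote $\theta=B+(\theta-B)$. The two parts contribute $24\ell$ and $8\ell$.

We may assume $N>C_1s\ell$, since otherwise the conclusion holds. The constant $C_1\ge136$ is chosen in Step 4, and the constants in Steps 2 to 4 do not depend on it. We will use repeatedly that

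$$
\sqrt s\,\lambda\le\sqrt{\ell N},\qquad \lambda N^2\le2\ell N. \tag{14}
$$

*Step 2: antisymmetry controls the omitted entry of $\widehat Kx$.* By (10), $\|x\|_2\ge N/(2\sqrt s)\ge48\lambda_s$. So (11) gives $\|x\|_2^2\le4|x_i||(\widehat\Gamma_0x)_i|$. Moreover,

$$
|(\widehat\Gamma_0x)_i|\le\|\Gamma_0\|_2\|x\|_2+\lambda N\le C\|x\|_2.
$$

Therefore $|x_i|\ge c\|x\|_2\ge cN/\sqrt s$. Since $\widehat K$ is antisymmetric, $x'\widehat Kx=0$, which means $x_i(\widehat Kx)_i=-x'(\widehat Kx)^\circ$. By (13) and (14),

$$
|(\widehat Kx)_i|\le\frac{8\lambda N}{|x_i|}\le C\sqrt s\,\lambda\le C\sqrt{\ell N}.
$$

*Step 3: the error nearly lies in the kernel of $\theta'$.* By the second identity in (6),

$$
\begin{aligned}
\|\theta'x\|_2^2&\le x'\theta\Gamma_0\theta'x=x'\theta Kx+x'\Gamma_2'x\\
&=x'\theta(\widehat Kx)^\circ+(\theta'x)_i(\widehat Kx)_i-x'\theta(Z_1'-Z_1)x+x'\widehat\Gamma_2'x-x'Z_2'x\\
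&\le32\ell N+C\sqrt{\ell N}\,\|\theta'x\|_2+2\lambda N^2+4\lambda N+\lambda N^2.
\end{aligned}
$$

Using (14) and solving this quadratic inequality, we get $\|\theta'x\|_2\le C\sqrt{\ell N}$.

*Step 4: the off-diagonal error is small.* Let $y=x^\circ$. Since $\Sigma$ is diagonal, $y'\Sigma y=y'\Sigma x$. By (3), (9) and (10),

$$
\|y\|_2^2\le y'\Sigma x=y'(\widehat\Gamma_0x)^\circ-y'Z_0x-y'\theta\Gamma_0\theta'x
\le4\lambda_s[y]+\lambda N^2+C\|y\|_2\|\theta'x\|_2.
$$

Also $\lambda_s[y]\le\sqrt{2s}\,\lambda\|y\|_2+\sqrt2\,\lambda N$. With (14) and Step 3, this gives $\|y\|_2^2\le C\sqrt{\ell N}\|y\|_2+C\ell N$, hence $\|y\|_2\le C\sqrt{\ell N}$. We now fix $C_1$ so large that

$$
\sqrt s\,\|y\|_2\le CN/\sqrt{C_1}\le N/4.
$$

*Step 5: a cubic inequality.* Let $U$ be the support of $\theta_i^\circ$. From $\|\theta_i+x\|_1\le\|\theta_i\|_1$ we get

$$
|\theta_{ii}+x_i|+\|y\|_1-2\|y_U\|_1\le|\theta_{ii}|.
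$$

Therefore

$$
N=|x_i|+\|y\|_1\le|x_i|+|\theta_{ii}|-|\theta_{ii}+x_i|+2\sqrt s\|y\|_2\le2\min\{|x_i|,|\theta_{ii}|\}+\frac N2.
$$

So both $|x_i|$ and $|\theta_{ii}|$ are at least $N/4$. Since $x_i\theta_i=\theta'x-\theta'y$, Steps 3 and 4 give

$$
\frac{N^2}{16}\le|x_i\theta_{ii}|\le\|\theta'x\|_2+\|y\|_2\le C\sqrt{\ell N}.
$$

Thus $N\le C\ell^{1/3}$. By (12), we also have $N\le4|x_i|\le C(\lambda_s+\lambda_{\rm d})\le C(s\ell+\lambda_{\rm d})$. These two bounds prove the lemma. ∎

*Proof of Theorem 2.* The assumptions imply those of Lemma 2, and they make $s\lambda$ smaller than any prescribed constant. In particular, the bound of Lemma 4 is at most $\nu/2$ for every $\nu\ge1$.

We have $\|B^{(0)}-\theta\|_\infty\le\sqrt s\le2^J$. By induction, $\|B^{(k)}-\theta\|_\infty\le2^{J-k}$ on $\mathcal E$ for all $k\le J$. The last step has $\nu=1$, so

$$
\|\widetilde\theta-\theta\|_\infty\le C\big(s\lambda+\min\{\lambda_{\rm d},\lambda^{1/3}\}\big).
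$$

This is the claim when $\lambda_{\rm d}<\infty$. Otherwise $(\gamma^2m/(Tpq))^{1/2}\ge c\ge c\lambda^{1/3}$, and the claim follows as well. ∎

## B Proof of the Minimax Lower Bounds

### B.1 Overview

We rescale so that $\sigma=1$. Lemma 5 bounds the Kullback-Leibler (KL) divergence by a weighted distance between autocovariances. Sections B.3 to B.5 combine it with Lemma 8, once for each term of the rates. Section B.6 treats long gaps directly.

### B.2 Upper Bound on the KL Divergence

**Lemma 5.** *Let $\mathbb P,\mathbb P^*$ be the laws of the data under two parameters in $\Theta_s\times\mathcal S_{\rm all}$, with autocovariances $\Gamma_h,\Gamma^*_h$. Then*

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P^*)\le\frac{16T}{\gamma^2}\sum_{h\ge0}\sum_{i,j}S_h(i,j)\,(\Gamma_h-\Gamma^*_h)_{ij}^2.
$$

*Proof.* The linear map from $(X_1,\dots,X_T)$ to $(X_1,\varepsilon_2,\dots,\varepsilon_T)$ has norm at most $2$, and its image has covariance at least $I$. Hence $\operatorname{Cov}[X]\succeq I/4$.

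Condition on $\pi$. The unsampled entries of $Y$ are independent noise, with the same law under both parameters. The sampled entries are centered Gaussian, with covariances $\Omega,\Omega^*\succeq(\gamma/4)I$. The sum of the two KL divergences between these Gaussian laws is

$$
\frac12\operatorname{Tr}\big[(\Omega-\Omega^*)(\Omega^*)^{-1}(\Omega-\Omega^*)\Omega^{-1}\big]\le\frac8{\gamma^2}\|\Omega-\Omega^*\|_F^2.
$$

The law of $\pi$ does not depend on the parameter, so the chain rule lets us average this bound over $\pi$. Each entry $(\Gamma_h)_{ij}$ occurs at most $2T$ times in $\operatorname{Cov}[X]$, and each occurrence is retained with probability $S_h(i,j)$. ∎

### B.3 One Unknown Row

Let $s_0=\min\{s,\lfloor(D-1)/4\rfloor\}\ge cs$. Lemma 9 provides vectors $z\in\{0,1\}^{D-1}\times\{0\}$ with exactly $s_0$ ones and pairwise Hamming distances at least $s_0/2$. The logarithm of their number is at least $cs_0\log(eD/s)$.

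Take $\Sigma=I$ and $\theta_z=re_Dz'$, with $r=c\min\{s^{-1/2},\bar\psi\}$. For small $c$, these matrices belong to $\Theta_s$. Since $\theta_z^2=0$,

$$
\Gamma_0=I+r^2s_0e_De_D',\qquad\Gamma_1=\theta_z,\qquad\Gamma_h=0\quad(h\ge2).
$$

Only off-diagonal entries of $\Gamma_1$ depend on $z$. By Lemma 5, the pairwise divergences are at most $32Tp^2s_0r^2/\gamma^2$, which meets the condition of Lemma 8 for small $c$. The matrices are $rs_0/2$ apart, so

$$
\mathfrak R(\{I\})\ge c\min\{\sqrt s,s\bar\psi\}. \tag{15}
$$

### B.4 One Unknown Sign

If $q>p$, then $\min\{1,\psi_{\rm d}\}\le\min\{\sqrt s,s\bar\psi\}$, and part 1 of Theorem 3 follows from (15).

Suppose that $q\le p$. Then $\rho\le0$, so (4) gives $S_h(k,k)\le p^2$ for odd $h$. Take $\Sigma=I$ and

$$
\theta^{(0)}=rI,\qquad\theta^{(k)}=rI-2re_ke_k'\quad(1\le k\le D),
$$

with $r\le\min\{\vartheta,1/2\}$. The autocovariances under $\theta^{(k)}$ and $\theta^{(0)}$ differ only in entry $(k,k)$ at odd lags $h$, where the difference is $2r^h/(1-r^2)$. By Lemma 5, their divergence is at most

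$$
\frac{CT}{\gamma^2}\big(pqr^2+p^2r^6\big)=C\left(\frac{r^2}{\psi_{\rm d}^2}+\frac{r^6}{\psi^2}\right)\log D.
$$

Choose $r=c\min\{1,\psi_{\rm d},\psi^{1/3}\}$. The $D+1$ matrices are $2r$ apart, so Lemma 8 gives $\mathfrak R(\{I\})\ge r$. Together with (15), this proves part 1. ∎

### B.5 Signs Hidden by Correlated Innovations

Let $n$ be the largest power of two with $3n\le s$, and let $M=n\lfloor D/(3n)\rfloor$. Then $n>s/6$ and $M\ge D/6$. We use $3M$ components and let the others be independent standard white noise.

Let $H$ be an $M\times M$ block-diagonal orthogonal matrix whose blocks are $n\times n$ Hadamard matrices, scaled to have entries $\pm n^{-1/2}$. For a diagonal sign matrix $E$ and $r\le\vartheta/8$, define

$$
A_E=r\begin{pmatrix}E&I&0\\-I&-E&0\\0&0&0\end{pmatrix},\qquad
G=\begin{pmatrix}I&0&H/10\\0&I&0\\0&0&I\end{pmatrix},
$$

$$
\theta_E=A_EG^{-1}=r\begin{pmatrix}E&I&-EH/10\\-I&-E&H/10\\0&0&0\end{pmatrix},\qquad
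\Sigma_E=\frac32\big(GG'-A_EA_E'\big).
$$

These parameters are admissible. Each row of $\theta_E$ has at most $n+2\le s$ nonzero entries. We have $\|A_E\|_2\le2r$, so $\|\theta_E\|_2\le2.2r\le\vartheta$. The spectrum of $GG'$ lies in $[0.81,1.21]$ and $\|A_E\|_2^2\le1/16$, so $I\preceq\Sigma_E\preceq2I$.

Direct multiplication gives $A_E^2=0$ and $A_EG'=G^{-1}A_E=A_E$. The unique solution of (3) is therefore

$$
\Gamma_0=\tfrac32GG',\qquad\Gamma_1=\tfrac32A_E,\qquad\Gamma_h=0\quad(h\ge2).
$$

So $E$ affects only the diagonal of $\Gamma_1$. When $q=0$, all these parameters give the same law to the data.

Consider $E=I$ and the $M$ matrices $E=I-2e_ke_k'$. Each of the latter changes two diagonal entries of $\Gamma_1$ by $3r$. By Lemma 5, its divergence from the case $E=I$ is at most

$$
CTpq\,r^2/\gamma^2=C(r/\psi_{\rm d})^2\log D.
$$

If two sign matrices differ at position $k$, then row $k$ of the two transition matrices differs by $2r(1+\sqrt n/10)\ge cr\sqrt s$ in $\ell_1$ norm. Since $\log(M+1)\ge c\log D$, Lemma 8 applies with $r=c\min\{1,\psi_{\rm d}\}$ and gives

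$$
\mathfrak R(\mathcal S_{\rm all})\ge c\sqrt s\min\{1,\psi_{\rm d}\}.
$$

Together with (15), this proves part 2. ∎

### B.6 Pairs That Are Never Seen

Let $p\le1/2$. We first show that for $i\ne j$,

$$
\mathbb P[n_1(i,j)=0]\ge\tfrac49e^{-36Tp^2g}. \tag{16}
$$

The pair $(\pi_{t+1,i},\pi_{t,j})$ is a stationary reversible Markov chain. The event in (16) says that it avoids $(1,1)$ at $T-1$ consecutive times.

*Case $a+b\le3/2$.* Here $b\le2g$. Let $f$ be the indicator of the three other states, and let $Q$ be the transition operator restricted to them. It is self-adjoint for the stationary inner product, and

$$
\langle f,f\rangle=1-p^2,\qquad
\frac{\langle f,Qf\rangle}{\langle f,f\rangle}=1-u,\qquad
u=\frac{p^2(1-q^2)}{1-p^2}\le\min\Big\{\frac13,\frac83p^2b\Big\}.
$$

The probability of avoiding $(1,1)$ at $k+1$ consecutive times is $\langle f,Q^kf\rangle$. Take the even $k\in\{T-2,T-1\}$. Jensen's inequality for the spectral measure of $Q$ gives

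$$
\mathbb P[n_1(i,j)=0]\ge\langle f,Q^kf\rangle\ge\tfrac34(1-u)^T\ge\tfrac34e^{-3Tu/2}\ge\tfrac34e^{-8Tp^2g}.
$$

*Case $a+b>3/2$.* Here $g<1/2$, $\min\{a,b\}\ge1-g$ and $p\ge1/3$. The pair starts in $\{(0,1),(1,0)\}$ with probability $2p(1-p)\ge4/9$. At each step it switches between these two states with probability $ab\ge e^{-4g}\ge e^{-36p^2g}$. This proves (16).

Now suppose that $Tp^2g\le(\log D)/72$. The events $\{n_1(2k,2k-1)=0\}$ for $k\le\lfloor D/2\rfloor$ are independent, and each has probability at least $\frac49D^{-1/2}$. Since $D\ge32$, at least one occurs with probability at least $2/3$.

Take $\Sigma=I$ and $\theta=\vartheta\sum_k\xi_ke_{2k}e_{2k-1}'\in\Theta_s$, with independent uniform signs $\xi_k$. The sign $\xi_k$ affects only the autocovariance entry $(\Gamma_1)_{2k,2k-1}$. Given a pattern with $n_1(2k,2k-1)=0$, it is therefore independent of $Y$. Any estimator then misses $\theta_{2k,2k-1}$ by at least $\vartheta$ with conditional probability at least $1/2$. Hence $\mathfrak P_{\{I\}}(\vartheta)\ge1/3$, which proves part 3. ∎

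## C Useful Lemmas

**Lemma 6 (Chernoff bound for Markov chains; Chung et al., 2012, Theorem 3).** *Let $(W_t)$ be a stationary ergodic finite Markov chain whose total-variation mixing time at level $1/8$ is $\tau$. Let $f$ take values in $[0,1]$ and have stationary mean $\bar f$. Then*

$$
\mathbb P\Big[\sum_{t=1}^nf(W_t)\le n\bar f/2\Big]\le Ce^{-cn\bar f/\tau}.
$$

**Lemma 7 (Hanson-Wright; Rudelson and Vershynin, 2013, Theorem 1.1).** *Let $V$ be a centered Gaussian vector with $\|\operatorname{Cov}[V]\|_2\le v$, and let $L$ be a fixed square matrix. For $z>0$, with probability at least $1-2e^{-z}$,*

$$
|V'LV-\mathbb E[V'LV]|\le Cv\big(\|L\|_F\sqrt z+\|L\|_2z\big).
$$

**Lemma 8 (Testing bound).** *Consider $M\ge2$ parameters whose transition matrices are pairwise at least $2\zeta$ apart. If their laws satisfy $\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\le(\log M)/16$ for all $j$, then every estimator has error at least $\zeta$ with probability at least $1/3$ under one of them.*

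*Proof.* We use the reduction to testing in Tsybakov (2009, Chapter 2). If $M>16$, Fano's inequality gives an error probability of at least $1-1/16-\log2/\log M>1/3$. If $M\le16$, keep $\mathbb P_1$ and $\mathbb P_2$. Le Cam's bound and Pinsker's inequality give at least $\frac12\big(1-\sqrt{(\log16)/32}\big)>1/3$. ∎

**Lemma 9 (Sparse packing; Massart, 2007, Lemma 4.10).** *If $1\le k\le n/4$, there is a set of vectors in $\{0,1\}^n$, each with exactly $k$ ones, whose pairwise Hamming distances exceed $k/2$ and whose cardinality has logarithm at least $0.233\,k\log(n/k)$.*
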